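# How much can immunization raise the epidemic peak in an age-structured SIRD model?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The peak of infected individuals is studied for a Susceptible-Infected-Recovered-Deceased (SIRD) model with $n$ age classes, a positive contact matrix and an immunization input. Immunization is known to lower the peak when $n=1$, and the case of several classes was left open. The answer is shown to depend on the largest cross ratio $\kappa\ge1$ of the contact matrix. First, no input multiplies the peak by more than $\kappa$. In particular, under separable mixing ($\kappa=1$), additional immunization never raises it. Then, for reciprocal contacts, the factor $\kappa$ is replaced by an absolute constant times $1+\ln\kappa$, uniformly in the number of classes, the rates, the initial state and the input. Finally, examples show that this uniform logarithmic order is optimal, that four classes allow an arbitrarily large increase, and that without reciprocity the increase can be a power of $\kappa$.

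## I. Introduction

A health system is overwhelmed when too many individuals are ill at the same time. The peak of infected individuals is therefore a natural objective for an immunization policy. Since contacts and recovery depend on age, such policies are designed on age-structured models. A basic question precedes any design: is it certain that immunizing people does not make the peak worse?

Sonveaux, Prieur, Besançon and Winkin [1] designed an output feedback for an age-structured SIRD model with the aim of reducing the peak. They proved that immunization lowers the peak for one age class [1, Proposition 3], and stated the extension to several classes as an open question.

Much more is known about cumulative quantities. Penn and Donnelly [2] proved that a larger vaccination effort reduces total infections and deaths in multi-group SIR models. Recent allocation studies also deal with deaths or final sizes [3], [4]. The peak is harder to handle, because an input changes the timing of infections as well as their number. Weakly coupled groups can produce several peaks [5]. For rank-one contact matrices with a common recovery rate and no input, the shape of the infection curves is described in [6]. For a single class, failures of monotonicity of the final size under time-varying transmission are given in [7]. These results do not bound the controlled peak in terms of the uncontrolled one for several classes.

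Such bounds are obtained here for contact matrices with positive entries. They involve a single number, the largest cross ratio $\kappa$ of the matrix. Its logarithm is Birkhoff's projective diameter [8].

First, the controlled epidemic is compared with a slowed-down copy of the uncontrolled one. This bounds the ratio of the peaks by $\kappa$ (Theorem 1). The result of [1] follows for separable mixing, with any number of classes and age-dependent rates. The time change replaces the classical one-class comparison at equal numbers of susceptible individuals, used for instance in [7].

Then, the main result is proved. If contacts are reciprocal, as physical encounters are, the ratio of the peaks is at most $6000\,(1+\ln\kappa)$ (Theorem 2). No attempt is made to optimize the constant.

Finally, Theorem 3 shows that the question of [1] has a negative answer in general, already for two classes. It also shows that $\ln\kappa$ is the exact worst-case order over reciprocal models of arbitrary size, and that reciprocity cannot be dropped.

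Section II introduces the model, and Section III collects preliminary facts. The time change is constructed in Section IV, the logarithmic bound is proved in Section V, and the examples are given in Section VI. An entropy inequality is proved in the Appendix.

## II. Model Formulation

The model is that of [1]. For $k=1,\dots,n$,

$$
\begin{aligned}
\dot S_k&=-S_k(BI)_k-p_k\theta_kS_k, &\quad \dot R_k&=\gamma_{R_k}I_k+p_k\theta_kS_k,\\
\dot I_k&=S_k(BI)_k-\gamma_kI_k, &\quad \dot D_k&=\gamma_{D_k}I_k,
\end{aligned}\tag{1}
$$

where $B_{kj}=\lambda M_{kj}/N_j$ and $\gamma_k=\gamma_{R_k}+\gamma_{D_k}$. Here $N_k$ is the size of class $k$, $M$ is the contact matrix, $\lambda$ is the transmission probability and $p_k\in(0,1]$ is the probability that immunization succeeds. An *input* $\theta$ is a non-negative, measurable, locally bounded function of time. Signals generated by feedback laws are therefore covered.

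Inequalities between vectors or matrices, and exponentials of vectors, are understood entrywise. The diagonal matrix built from a vector $S$ is written $[S]$, and $\Gamma=[\gamma]$. It is assumed throughout that

$$B>0,\qquad \gamma>0,\qquad S(0)>0,\qquad I(0)\ge0,\quad I(0)\neq0 .$$

Contacts are *reciprocal* if $N_kM_{kj}=N_jM_{jk}$, that is, if $B$ is symmetric. Mixing is *separable* if $B$ has rank one. Define

$$
\kappa=\max_{i,j,k,l}\frac{B_{kj}B_{li}}{B_{ki}B_{lj}},\qquad L=1+\ln\kappa .
$$

Scaling rows or columns does not change $\kappa$, so it can be computed from $M$ alone. Moreover, $\kappa=1$ exactly when mixing is separable.

Fix weights $w\ge0$, $w\ne0$, and set

$$J(t)=w^TI(t),\qquad P(\theta)=\max_{t\ge0}J(t).$$

The choice $w=(1,\dots,1)^T$ gives the total number of infected individuals. Other choices give a single class or a hospital load. The superscript $0$ refers to the solution with $\theta=0$ and the same initial state, whose peak is $P(0)$.

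## III. Dynamical Analysis

Both $S_k$ and $S_k+I_k$ are non-negative and non-increasing, and $\frac{d}{dt}(S_k+I_k)\le-\gamma_kI_k$. Hence $I(t)\to0$ and the peak is attained. Introduce

$$f=BI,\qquad x(t)=\int_0^tI,\qquad \Lambda=Bx,\qquad \Theta_k(t)=\int_0^tp_k\theta_k .$$

The force of infection $f$ is positive, $\Lambda$ is the cumulative exposure, and $\Theta$ is the cumulative effort. One has

$$S_k(t)=S_k(0)e^{-\Lambda_k(t)-\Theta_k(t)}.\tag{2}$$

The Kamke–Müller comparison principle [9] is used in the following form. Let $F$ be locally Lipschitz, with $F_k$ non-decreasing in its $j$th argument for $j\ne k$. If $\dot X\le F(X)$, $\dot Y\ge F(Y)$ and $X(0)\le Y(0)$, then $X\le Y$. The same holds for linear systems with locally bounded measurable coefficients that are non-negative off the diagonal.

The infected individuals satisfy $\dot I=A(t)I$, where $A(t)=[S(t)]B-\Gamma$ is non-increasing in $t$. Its transition matrix $U$ therefore satisfies

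$$e^{-(t-s)\Gamma}\le U(t,s)\le U(t-h,s-h),\qquad 0\le h\le s\le t.\tag{3}$$

Let $\rho(t)$ be the Perron eigenvalue of $A(t)$, that is, its eigenvalue of largest real part. The function $\rho$ is continuous and non-increasing.

Two elementary inequalities are needed. Multiplying $B_{kj}B_{li}\le\kappa B_{ki}B_{lj}$ by $X_jY_i$ and summing gives, for non-zero $X,Y\ge0$,

$$\max_k\frac{(BX)_k}{(BY)_k}\le\kappa\min_k\frac{(BX)_k}{(BY)_k}.\tag{4}$$

Also, for $r>0$ and $H\ge1/r$,

$$Q\le\int_0^He^{-s\Gamma}ds\le(1+rH)Q,\qquad Q:=(r\,\mathrm{Id}+\Gamma)^{-1}.\tag{5}$$

Finally, fix $t_*\ge0$ and let $z(h)=x(t_*+h)-x(t_*)$. By (1) and (2),

$$\dot z+\Gamma z=I(t_*)+\int_{t_*}^{t_*+h}[S]f\;\le\; I(t_*)+[S(t_*)](1-e^{-Bz}),\tag{6}$$

with equality if $\theta=0$. This gives a version of the cumulative comparison of [2].

**Proposition 1.** *For every input, $x(t)\le x^0(t)$ and $D(t)\le D^0(t)$ for all $t\ge0$.*

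**Proof.** Apply the comparison principle to (6) with $t_*=0$, and use $D_k=D_k(0)+\gamma_{D_k}x_k$. $\square$

## IV. Peak comparison by a time change

Reciprocity is not assumed in this section.

**Theorem 1.** *Consider two inputs $\theta$ and $\bar\theta$ with the same initial state, bars denoting the quantities associated with $\bar\theta$. Let $0\le\mu\le\kappa-1$, and assume that*

$$\Theta(t)\ge\bar\Theta(t)+\mu\Lambda(t)\qquad\text{for all }t\ge0 .$$

*Then there is a $C^1$ function $\varphi$, with $\varphi(0)=0$ and $0<\dot\varphi\le1$, such that*

$$S(t)\le\bar S(\varphi(t)),\qquad I(t)\le\frac{\kappa}{1+\mu}\,\bar I(\varphi(t))\qquad\text{for all }t\ge0 .$$

*In particular, $P(\theta)\le\kappa P(0)$ for every input.*

**Proof.** Let $\sigma=(1+\mu)/\kappa\le1$, and define $\varphi$ by

$$\dot\varphi=\min\Big\{1,\ \sigma\max_k\frac{f_k(t)}{\bar f_k(\varphi)}\Big\},\qquad\varphi(0)=0 .$$

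The right-hand side is positive, bounded and locally Lipschitz, so $\varphi$ exists globally. By (4), $\dot\varphi\,\bar f(\varphi)\le\sigma\kappa f$. Hence $\bar\Lambda(\varphi)\le(1+\mu)\Lambda$. Since $\bar\Theta(\varphi(t))\le\bar\Theta(t)$, identity (2) gives $\bar S(\varphi)\ge S$.

Now let $W=\bar I(\varphi)-\sigma I$, so that $W(0)\ge0$. Then

$$\dot W=\dot\varphi\,[\bar S(\varphi)]\bar f(\varphi)-\sigma[S]f+(1-\dot\varphi)\Gamma\bar I(\varphi)-\Gamma W,\tag{7}$$

and therefore

$$\dot W\ge[S]\big(\dot\varphi\,\bar f(\varphi)-\sigma f\big)-\Gamma W .$$

When $\dot\varphi<1$, the vector in parentheses is non-negative by the definition of $\varphi$. When $\dot\varphi=1$, it equals $BW$. Thus $\dot W\ge(\mathbf 1_{\{\dot\varphi=1\}}[S]B-\Gamma)W$, and $W\ge0$ by comparison. $\square$

Since $W\ge0$ implies $\sigma f\le\bar f(\varphi)$, the proof also shows that

$$\sigma f\le\dot\varphi\,\bar f(\varphi)\le\sigma\kappa f.\tag{8}$$

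**Corollary 1.** *Assume separable mixing.*

1. *If $\Theta\ge\bar\Theta$ at all times, then $P(\theta)\le P(\bar\theta)$. In particular, under the constraints $0\le\theta_k\le\theta_{sup}$, the constant input $\theta_{sup}$ minimizes the peak.*
2. *If $P(0)>J(0)$ and some class $k$ satisfies $\Theta_k(t)>0$ for all $t>0$, then $P(\theta)<P(0)$.*

**Proof.** The first claim is Theorem 1 with $\kappa=1$. For the second, take $\bar\theta=0$. By (8), $\dot\varphi f^0(\varphi)=f$, and (7) becomes

$$\dot W=[S^0(\varphi)-S]f+(1-\dot\varphi)\Gamma I^0(\varphi)-\Gamma W .$$

For $t>0$ one has $S_k^0(\varphi)>S_k$, so $W_k>0$. Then $BW>0$, so $\dot\varphi<1$, and every entry of $W$ is positive. Hence $J(t)<P(0)$ for all $t\ge0$. $\square$

For a general matrix, the choice $\bar\theta=0$, $\mu=\kappa-1$ yields a condition that can be checked from death counts, without estimating $S$ or $I$.

**Corollary 2.** *Assume $\gamma_{D_j}>0$ for all $j$. Then $P(\theta)\le P(0)$ for every input such that*

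$$\Theta_k(t)\ge(\kappa-1)\sum_{j=1}^n\frac{B_{kj}}{\gamma_{D_j}}\big(D_j(t)-D_j(0)\big)\qquad\text{for all }k\text{ and }t .$$

The next lemma shows that the factor $\kappa$ is lost only on recent infections. As in Sellke's construction [10], individuals are indexed by the exposure at which they become infected.

**Lemma 1.** *Let $\varphi$ be given by Theorem 1 with $\bar\theta=0$ and $\mu=0$. If $t\ge t_*$ and $\Lambda(t)\ge\kappa\Lambda(t_*)$, then $e^{-(t-t_*)\Gamma}I(t_*)\le I^0(\varphi(t))$.*

**Proof.** By (8), $\Lambda/\kappa\le\Lambda^0(\varphi)\le\Lambda$. Fix $k$, and let $\tau$ and $\tau^0$ be the inverse functions of $\Lambda_k$ and $\Lambda_k^0$. Variation of constants gives

$$e^{-\gamma_k(t-t_*)}I_k(t_*)\le e^{-\gamma_kt}I_k(0)+S_k(0)\int_0^{\Lambda_k(t_*)}e^{-\xi-\gamma_k(t-\tau(\xi))}d\xi,$$

$$I_k^0(\varphi(t))=e^{-\gamma_k\varphi(t)}I_k(0)+S_k(0)\int_0^{\Lambda^0_k(\varphi(t))}e^{-\xi-\gamma_k(\varphi(t)-\tau^0(\xi))}d\xi .$$

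By assumption, the second range of integration contains the first. On the first range, $\Lambda_k^0(\varphi(\tau(\xi)))\le\xi$, so $\tau^0(\xi)\ge\varphi(\tau(\xi))$. Since $\dot\varphi\le1$, it follows that $\varphi(t)-\tau^0(\xi)\le t-\tau(\xi)$. Together with $\varphi(t)\le t$, this proves the claim. $\square$

## V. Logarithmic bound for reciprocal contacts

The proof uses a time scale $\delta$ adapted to the growth rate. The average of $J$ over a window of length $\delta$ is first bounded by a constant times $P(0)$. The controlled peak is then shown to last at least a time of order $\delta/L$. Throughout this section,

$$r=L/\delta,\qquad t_0=T-6\delta\ge0,$$

and $Q$ is given by (5).

### A. Comparison of time averages

**Proposition 2.** *If $T\le14\delta$ or $\rho(t_0)=r$, then*

$$\int_{T-\delta}^TJ\le45\,\delta\,P(0).$$

**Proof.** If $T\le14\delta$, Proposition 1 gives $\int_0^TJ\le14\delta P(0)$. Assume from now on that $\rho(t_0)=r$ and $t_*:=T-14\delta>0$. At time $\varphi(t_*)$, the uncontrolled epidemic is behind by a factor of at most $\kappa$. It will be shown that exponential growth makes up for this factor.

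*Step 1: growth before $t_0$.* Write $\hat S=S(t_0)$ and $\hat A=A(t_0)$. Let $v,\ell>0$ be right and left Perron vectors of $\hat A$, with $\ell^Tv=1$. Then $v=Q[\hat S]Bv$. The linear form $m(X)=\ell^TQ[\hat S]BX$ is a positive combination of the entries of $BX$, and $m(v)=1$. Hence (4) gives

$$\kappa^{-1}m(X)Bv\le BX\le\kappa\,m(X)Bv\qquad(X\ge0).\tag{9}$$

Suppose that $X(\cdot)$ is non-negative and non-decreasing, with $\dot X\ge\hat AX$ on an interval $[h_1,h_2]$ of length at least $1/r$. By (5) and (9),

$$X(h_1+1/r)\ge Q[\hat S]BX(h_1)\ge\kappa^{-1}m(X(h_1))\,v .$$

By comparison,

$$X(h_2)\ge\kappa^{-1}e^{r(h_2-h_1)-1}m(X(h_1))\,v.\tag{10}$$

Since $S\ge\hat S$ on $[0,t_0]$, the equality in (6) shows that (10) applies to $x$ on $[t_*,t_0]$. With (9), this yields

$$\Lambda(t_0)\ge\kappa^{-2}e^{8L-1}\Lambda(t_*)\ge\kappa\Lambda(t_*).\tag{11}$$

Let $I_*=I(t_*)$, $\eta=\ell^TI_*/r$ and $z(h)=x(t_*+h)-x(t_*)$. On $[0,8\delta]$ one has $\dot z\ge\hat Az+I_*$. Thus $z\ge\underline z$, where $\underline z(h)=\int_0^he^{s\hat A}I_*\,ds$. The function $\underline z$ is non-decreasing and solves $\dot{\underline z}+\Gamma\underline z=I_*+[\hat S]B\underline z$. By (5),

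$$\underline z(1/r)\le I_*/r+2Q[\hat S]B\,\underline z(1/r).$$

Multiplying by $\ell^T$ gives $(e-1)\eta\le\eta+2m(\underline z(1/r))$, so $m(z(1/r))\ge\eta/3$. Set $\alpha=2\kappa(1+14L)\eta$. Then (10) gives

$$z(8\delta)\ge\frac{e^{8L-2}}{3\kappa}\,\eta\,v\ge2\kappa\alpha v,\tag{12}$$

because $\kappa=e^{L-1}$ and $e^{5L+1}\ge12(1+14L)$ for $L\ge1$.

*Step 2: a vector that compensates for $I_*$.* Define the increasing concave map $\Psi(X)=[S(t_*)](1-e^{-BX})$ on $\mathbb R^n$, and the non-negative vectors

$$g=\int_0^{14\delta}e^{-s\Gamma}I_*\,ds,\qquad b=(2r\,\mathrm{Id}-\hat A)^{-1}[\hat S]Bg .$$

Since $\ell^T[\hat S]B=\ell^TQ^{-1}$, inequality (5) gives $\ell^Tb=\ell^TQ^{-1}g/r\le(1+14L)\eta$. Moreover,

$$(2r\,\mathrm{Id}+\Gamma)b=[\hat S]B(b+g),$$

so $m(b+g)\le2\ell^Tb$. By (9), $B(b+g)\le\alpha Bv$. The last display then gives $b\le\alpha v$.

Let $q=2\alpha v-b\ge0$. By (12),

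$$0\le B(q-g)\le2\alpha Bv\le Bz(8\delta).$$

Also $\hat S\le[S(t_*)]e^{-Bz(8\delta)}$ by (2), and $1-e^{-u}\ge ue^{-u}$ for $u\ge0$. Therefore

$$\Psi(q-g)\ge[\hat S]B(q-g)=\Gamma q+2r(\alpha v-b)\ge\Gamma q.\tag{13}$$

*Step 3: comparison.* Let $\varphi$ be as in Lemma 1, and let $Z(h)=x^0(\varphi(t_*)+h)-x^0(\varphi(t_*))$. Theorem 1 and (6) give

$$\dot Z+\Gamma Z\ge I_*/\kappa+\Psi(Z),\qquad \dot z+\Gamma z\le I_*+\Psi(z).$$

By concavity, $\Psi(z/\kappa)\ge\Psi(z)/\kappa$, so $Z\ge z/\kappa$. In particular, $Z(8\delta)\ge q/2$ by (12).

The contribution of infections occurring after $t_*$ is

$$z_+(h)=z(h)-\int_0^he^{-s\Gamma}I_*\,ds .$$

It is non-decreasing, and $\dot z_++\Gamma z_+\le\Psi(z)\le\Psi(z_++g)$ on $[0,14\delta]$. Put $Y=(z_++q)/2$. By (13) and concavity,

$$\dot Y+\Gamma Y\le\tfrac12\Psi(z_++g)+\tfrac12\Psi(q-g)\le\Psi(Y).$$

Since $Y(0)\le Z(8\delta)$, comparison gives $Y(14\delta)\le Z(22\delta)$. Hence

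$$w^Tz_+(14\delta)\le2w^TZ(22\delta)\le44\,\delta P(0).$$

Finally, for $t\in[T-\delta,T]$, inequality (11) and Lemma 1 give $J(t)\le P(0)+w^T\dot z_+(t-t_*)$. Integration completes the proof. $\square$

### B. Width of the controlled peak

Reciprocity is used only in this subsection. For $\pi>0$, let $\|X\|^2=\sum_kX_k^2/\pi_k$. If $B$ is symmetric, then $[\pi]B-\Gamma$ is self-adjoint for the associated inner product. The following lemma is proved in the Appendix.

**Lemma 2.** *Let $B$ be symmetric, $t_1\le t_2$, $\pi=S(t_1)$ and $\rho(t_1)\le r$. For vectors $\xi,\zeta>0$, set*

$$y(\tau)=\zeta^TU(t_2+\tau,t_2)\xi,\qquad \chi(\tau)=\ln\frac{e^{r\tau}\|\xi\|\,\|[\pi]\zeta\|}{y(\tau)} .$$

*Then $\tau\chi(\tau)$ is non-decreasing for $\tau>0$.*

**Proposition 3.** *Assume reciprocal contacts, $J(T)=P(\theta)$ and $\rho(t_0)\le r$. Then*

$$J(T-h)\ge\frac{J(T)}{3e}\qquad\text{for }0\le h\le\frac{\delta}{15L}.$$

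**Proof.** Let $t_1=T-3\delta$, $t_2=T-2\delta$ and $t_3=T-\delta$. Put $\pi=S(t_1)$ and $A_1=A(t_1)$.

*Step 1: decomposition.* Variation of constants gives

$$I(t_2)=e^{-\delta\Gamma}I(t_1)+\xi,\qquad U(T,t_3)^Tw=e^{-\delta\Gamma}w+\zeta,$$

with the positive vectors

$$\xi=\int_{t_1}^{t_2}U(t_2,s)[S(s)]Be^{-(s-t_1)\Gamma}I(t_1)\,ds,\qquad
\zeta=\int_{t_3}^{T}U(s,t_3)^TB[S(s)]e^{-(T-s)\Gamma}w\,ds .$$

With $y$ as in Lemma 2, one has $J(T)=J_1+J_2+y(\delta)$, where

$$J_1=w^TU(T,t_2)e^{-\delta\Gamma}I(t_1),\qquad J_2=w^Te^{-\delta\Gamma}U(t_3,t_2)\xi .$$

For $0\le h\le\delta$, the inequalities (3) imply

$$
\begin{aligned}
J_1&\le w^TU(T-h,t_2-h)e^{-(\delta-h)\Gamma}I(t_1)\le J(T-h),\\
J_2&\le w^Te^{-(\delta-h)\Gamma}I(t_3)\le J(T-h),\\
y(\delta-h)&\le w^TU(T,t_3)I(t_3-h)\le J(T-h).
\end{aligned}\tag{14}
$$

If $J_1$ or $J_2$ is at least $J(T)/3$, the claim follows. It remains to treat the case $y(\delta)\ge J(T)/3$.

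*Step 2: norms of $\xi$ and $\zeta$.* Let $a_k=B_{k1}/\sqrt{\kappa B_{11}}$. Symmetry and the definition of $\kappa$ give

$$aa^T\le B\le\kappa^2aa^T.\tag{15}$$

Set

$$E=\int_0^\delta e^{-s\Gamma}ds,\qquad G(t)=a^Te^{tA_1}[\pi]a,\qquad \bar G=\int_0^\delta G .$$

By the spectral theorem, $e^{-rt}G(t)$ is non-increasing. Hence

$$\|e^{tA_1}[\pi]a\|^2=G(2t)\le e^{2L}\bar G/t\qquad(0<t\le\delta).$$

After $t_1$, one has $S\le\pi$ and $U(t,s)\le e^{(t-s)A_1}$. Thus

$$\|\xi\|\le\kappa^2e^L\bar G^{1/2}\int_0^\delta\frac{a^Te^{-s\Gamma}I(t_1)}{\sqrt{\delta-s}}\,ds\le2\kappa^2e^L(\bar G/\delta)^{1/2}\,a^TEI(t_1).$$

The second step is Chebyshev's integral inequality for functions of opposite monotonicity. Since $[\pi]e^{sA_1^T}=e^{sA_1}[\pi]$, the same argument gives

$$\|[\pi]\zeta\|\le2\kappa^2e^L(\bar G/\delta)^{1/2}\,w^TE[\pi]a .$$

*Step 3: comparison with the peak.* On $[t_0,t_1]$ one has $A(t)\ge A_1$. Apply variation of constants to $e^{hA_1}$ once on each side, and restrict the three resulting time variables to $[0,\delta]$. This gives

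$$\int_0^{3\delta}e^{hA_1}dh\ge E[\pi]B\Big(\int_0^\delta e^{hA_1}dh\Big)[\pi]BE .$$

By (15) and the maximality of $J(T)$,

$$\big(w^TE[\pi]a\big)\,\bar G\,\big(a^TEI(t_0)\big)\le\int_{t_0}^{t_1}J\le3\delta J(T).\tag{16}$$

To pass from $I(t_0)$ to $I(t_1)$, let $\ell>0$ be a left Perron vector of $[S(t_0)]BQ$. Its eigenvalue is at most $1$, because $\rho(t_0)\le r$. Therefore $\ell^TA(t)\le r\ell^T$ for $t\ge t_0$, and $\ell^TI(t_1)\le e^{3L}\ell^TI(t_0)$. By the eigenvector equation and (15), a positive multiple of $\ell^T$ lies between $a^TQ$ and $\kappa^2a^TQ$. With (5), this yields

$$a^TEI(t_1)\le(1+L)\kappa^2e^{3L}\,a^TEI(t_0).$$

Combining this with Step 2 and (16),

$$\|\xi\|\,\|[\pi]\zeta\|\le12(1+L)\kappa^6e^{5L}J(T)\le e^{12L}J(T)/3 .$$

Since $y(\delta)\ge J(T)/3$, it follows that $\chi(\delta)\le13L$.

*Step 4: conclusion.* Lemma 2 gives $(\delta-h)\chi(\delta-h)\le\delta\chi(\delta)$. For $0\le h\le\delta/(15L)$,

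$$\ln\frac{y(\delta)}{y(\delta-h)}=\chi(\delta-h)-\chi(\delta)+rh\le\frac{13Lh}{\delta-h}+rh\le\frac{13}{14}+\frac1{15}<1 .$$

The last line of (14) completes the proof. $\square$

### C. Main result

**Theorem 2.** *Consider model (1), under the assumptions of Section II, with reciprocal contacts. For every input and all non-negative weights,*

$$P(\theta)\le\min\{\kappa,\ 6000\,(1+\ln\kappa)\}\;P(0).$$

**Proof.** The factor $\kappa$ comes from Theorem 1. Let $J(T)=P(\theta)$. The case $T=0$ is trivial, so let $T>0$.

If $(T/6)\rho(0)\le L$, take $\delta=T/6$. Otherwise, continuity gives $\delta\in(0,T/6)$ with $\delta\rho(T-6\delta)=L$. In both cases, Propositions 2 and 3 apply, and

$$\frac{\delta}{15L}\cdot\frac{P(\theta)}{3e}\le\int_{T-\delta}^TJ\le45\,\delta P(0).$$

Since $45^2e<6000$, the result follows. $\square$

**Remark 1.** Age-dependent susceptibility and infectivity are covered as well. Suppose that $B=[c]\tilde B[d]$, with $\tilde B$ symmetric and $c,d>0$. Multiplying $S_k$ and $I_k$ by $d_k/c_k$ replaces $B$ by the symmetric matrix $[c]\tilde B[c]$. This changes the weights but not $\kappa$. $\circ$

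## VI. Examples and sharpness

**Theorem 3.** *Let $w=(1,\dots,1)^T$. Each of the following holds for suitable models of the form (1), initial states and bounded inputs.*

*(a) For every $n\ge2$, there is a reciprocal model with $n$ classes, $\ln\kappa\ge n$ and $P(\theta)\ge c\,(\ln\kappa)P(0)$, where $c>0$ is an absolute constant.*

*(b) There is a reciprocal model with two classes and $P(\theta)>1.6\,P(0)$.*

*(c) The ratio $P(\theta)/P(0)$ is unbounded over reciprocal models with four classes.*

*(d) There are non-reciprocal models with arbitrarily large $\kappa$ and $P(\theta)\ge\kappa^{1/21}P(0)$.*

*(e) For every prescribed $\kappa>1$, there is a model with three classes, not required to be reciprocal, such that $P(\theta)>P(0)$.*

**Proof.** Given a positive matrix $K$ and positive vectors $d,\nu$, consider

$$\dot s_k=-d_ks_k(Ky)_k-u_ks_k,\qquad \dot y_k=s_k(Ky)_k-\gamma_ky_k,\qquad s_k(0)=1 .$$

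This is model (1) with

$$S_k=\nu_ks_k/d_k,\quad I_k=\nu_ky_k,\quad B_{kj}=d_kK_{kj}/\nu_j,\quad p_k\theta_k=u_k,$$

and $N_k=S_k(0)+I_k(0)$. The matrices $B$ and $K$ have the same cross ratios. Contacts are reciprocal when $(d_k\nu_kK_{kj})$ is symmetric. Each $s_k/d_k+y_k$ is non-increasing. Multiplying $\nu$ by a constant makes the populations as large as desired without changing the ratio of the peaks.

**(a) Synchronization of $n$ waves.** Take $d_k=\nu_k=\gamma_k=1$ and $K=4\,\mathrm{Id}+\varepsilon\mathbf 1\mathbf 1^T$. Let $T=4n$, $t_k=T-k$ and $y_k(0)=e^{-3t_k}/16$. Choose constant rates $u_k$ such that

$$\int_0^T(4e^{-u_kt}-1)\,dt=3t_k .$$

One has $0<u_k\le(\ln2)/T$, because $(2/\ln2-1)T<9T/4\le3t_k<3T$.

First let $\varepsilon=0$, and set $\bar y(t)=y_k(0)\exp\int_0^t(4e^{-u_ks}-1)\,ds$. On $[0,T]$ one has $y_k\le\bar y$ and $\dot{\bar y}\ge\bar y$. Hence $\int_0^t\bar y\le\bar y(t)$ and $s_k\ge e^{-u_kt}-4\bar y$. Since $\bar y(T)=1/16$,

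$$y_k(T)\ge\bar y(T)\exp\Big(-16\int_0^T\bar y\Big)\ge\frac1{16e}.$$

The controlled peak is thus at least $n/(16e)$.

Without input, the same computation gives $y_k(t_k)\ge1/(16e)$ and $s_k(t_k)\ge3/4$. Afterwards $y_k$ increases until $s_k=1/4$, which therefore happens within a bounded time. During the next unit of time, $y_k\ge1/(16e^2)$. Thus $4s_k\le1-c_1$ for $t\ge t_k+C_1$, with absolute constants $c_1\in(0,1)$ and $C_1$. Since $y_k\le\min\{2,e^{3(t-t_k)}\}$, this gives $y_k(t)\le C_2e^{-c_1|t-t_k|}$. The uncontrolled peak is therefore bounded independently of $n$.

Now take $\varepsilon=e^{-C_3n}$. All variables lie in $[0,2]$. In the maximum norm, the uncoupled vector field has an absolute Lipschitz constant, and the coupling is at most $2n\varepsilon$. For a large absolute constant $C_3$, Gronwall's lemma bounds the perturbation of both trajectories on $[0,T+C_1]$ by $\min\{1/n,\ c_1/8,\ 1/(32e)\}$, and $n\varepsilon\le c_1/2$. After $T+C_1$, the uncontrolled solution satisfies $4s_k+\varepsilon\sum_js_j\le1$, so $\sum_ky_k$ is non-increasing. The ratio of the peaks is thus at least a constant times $n$, while $\kappa=(1+4/\varepsilon)^2$.

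**(b) Two classes.** Use (1) directly, with $B=4\,\mathrm{Id}+\varepsilon\mathbf 1\mathbf 1^T$ and $\gamma_k=1$. First let $\varepsilon=0$. Class 1 starts from $(S_1,I_1)=(1,\eta)$ and is immunized at rate $\ln(10/9)$ during $[0,1]$ only. Class 2 is not immunized. Its initial state is chosen so that, under this input, the two classes have the same $(S,I)$ at time $1$. Then $S_2(0)=0.9+O(\eta)$ and $I_2(0)=O(\eta)$.

By the usual first integral, an isolated class with $S>1/4$ and a vanishing seed has peak $\Pi(S)=S-(1+\ln4S)/4$. As $\eta\to0$, the controlled peak tends to $2\Pi(0.9)>0.659$.

Without input, $I_2(t)=O(\eta e^{2.7t})$, which is $o(1)$ up to the time $0.35\ln(1/\eta)$. By the estimate in (a), $I_1=o(1)$ after that time. The uncontrolled peak therefore tends to $\Pi(1)<0.404$. Fix a small $\eta$. The ratio remains above $1.6$ for small $\varepsilon>0$, by the perturbation argument of (a).

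**(c) Four classes.** A slow wave gradually depletes class 3 before a fast wave arrives. Immunization suppresses the slow wave. Class 4 is large and follows the prevalence of class 3.

For $0<\eta<1/3$, let $\beta=\eta/(3\ln(1/\eta))$ and

$$K=\begin{pmatrix}4\beta&\varepsilon&\varepsilon\eta&\varepsilon^3\\ \varepsilon&4&\varepsilon&\varepsilon^3\\ \eta&1&\varepsilon&\varepsilon\\ \varepsilon&\varepsilon&1&\varepsilon\end{pmatrix},\qquad
\begin{aligned}\gamma&=(\beta,1,1,1),\\ d&=(1,1,1,\varepsilon^3),\\ \nu&=(\varepsilon,\varepsilon,\varepsilon^2,1).\end{aligned}$$

This model is reciprocal. Let $y_1(0)=\beta e^{-4}$ and $y_3(0)=y_4(0)=0$.

Consider $\varepsilon=0$ without input. Since $s_1(\infty)\le1/4$, one has $\beta\int_0^\infty y_1>1/3$. Choose $T_1$ with $\eta\int_0^{T_1}y_1\ge\ln(1/\eta)$, and set $y_2(0)=\eta e^{-3T_1}$. Then $s_3(T_1)\le\eta$. On $[0,T_1]$ one has $y_1\le2$ and $y_2\le\eta$, so $y_3,y_4\le3\eta$.

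For small $\varepsilon>0$, continuity on $[0,T_1]$ and the monotonicity of $s_3+y_3$ give $y_3\le6\eta$ at all times. Then $\dot y_4\le6\eta+4\varepsilon-(1-\varepsilon)y_4$, and $P(0)\le7\eta$ for small $\varepsilon$.

Now apply $u=(1,0,0,0)$, with $\varepsilon=0$. Then $y_1(t)\le\beta e^{-\beta t}$ and $\int_0^\infty y_2\le2$, so $s_3\ge e^{-3}$. The variable $y_2$ reaches $\Pi(1)>0.4$, and

$$\dot y_2\ge-y_2,\qquad\dot y_3\ge e^{-3}y_2-y_3,\qquad\dot y_4=y_3-y_4 .$$

Two time units later, $y_4\ge0.8e^{-5}>1/200$. Hence $P(\theta)/P(0)\ge1/(1400\eta)$ for small $\varepsilon>0$.

**(d) A non-reciprocal chain.** Take classes $1,\dots,m$ and two further classes $a,b$, with $m$ large. Let $\varepsilon=m^{-5}$ and

$$K_{k+1,k}=1\ \ (k<m),\qquad K_{a1}=K_{bm}=1,\qquad K_{ba}=\frac{18\ln m}{m},$$

all other entries being $\varepsilon$. Then $\kappa\le m^{10}$. Take $d_k=\varepsilon$ for $k\le m$ and $d_a=d_b=1$. All rates $\gamma$ equal $1$ except $\gamma_a=1/m$. All entries of $\nu$ equal $\varepsilon^2$ except $\nu_b=1$. Initially $y_1=1$, and the other entries of $y$ vanish. Thus $J=y_b+O(m\varepsilon)$ at all times.

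For any input, $Y=\sum_{k\le m}y_k$ satisfies $\dot Y\le\varepsilon m(Y+2)$. On $[0,m]$ it follows that $Y\le2$, $\sum_{k\le m}(Ky)_k\le3$ and $1-s_k\le3\varepsilon m$ for $k\le m$. The chain therefore solves $\dot y_k=y_{k-1}-y_k$, with $y_0=0$, up to a forcing of $\ell^1$ norm $O(\varepsilon m)$. This linear system is an $\ell^1$ contraction, so

$$y_k(t)=\frac{e^{-t}t^{k-1}}{(k-1)!}+O(m^{-3})\qquad(k\le m,\ 0\le t\le m).\tag{17}$$

Without input, $y_1\ge e^{-t}$ gives $1-s_a(1)\ge0.46$, and hence $y_a\ge1/6$ on $[1,m]$. Thus $s_b(m/2)\le1/m$. By (17), $(Ky)_b=O(\ln m/m)$ on $[0,m/2]$, and $y_b$ obeys the same bound there. Since $s_b+y_b$ is non-increasing, $P(0)=O(\ln m/m)$.

Now immunize only class $a$, with $u_a=m$. On $[0,m]$ one has $y_a\le3/m$, so $\int_0^m(Ky)_b\le2$ by (17). By Stirling's formula, $y_m$ is of order $m^{-1/2}$ on $[m-1,m]$. Hence $y_b(m)$ is at least a constant times $m^{-1/2}$. The ratio of the peaks is at least a constant times $\sqrt m/\ln m$, which exceeds $\kappa^{1/21}$ for large $m$. Theorem 1 shows that $\kappa\to\infty$.

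**(e) Arbitrarily small departures from separability.** Take

$$K=\begin{pmatrix}1&1&\varepsilon\\1&1&\varepsilon\\1&\kappa&\varepsilon\end{pmatrix},\quad\gamma=(\varepsilon,1,1),\quad d=(\varepsilon,1/\eta,1),\quad\nu=(\varepsilon^2,\varepsilon^2,1),$$

with $y(0)=(\eta,0,0)$. The largest cross ratio is $\kappa$, and $J=y_3+O(\varepsilon)$ at all times. Define

$$V(\xi,z)=\frac1{\xi+z}\int_0^\xi(s+z)e^{-s}ds,\qquad \partial_zV=\frac1{(\xi+z)^2}\int_0^\xi(\xi-s)e^{-s}ds>0 .$$

Consider $\varepsilon=0$ without input. The functions $y_1/\eta$ and $y_2/\eta$ do not depend on $\eta$. Moreover, $y_2\to0$ and $\int_0^\infty y_2=\eta$. Since $\dot y_1=y_1+y_2$ and $f_3=y_1+\kappa y_2$,

$$f_3-\Lambda_3=\eta+\kappa y_2-(\kappa-1)\int_0^ty_2\ \longrightarrow\ (2-\kappa)\eta .$$

Choose $c'\in(0,1)$ with $c'>2-\kappa$. Then $f_3\le\Lambda_3+c'\eta$ after a time independent of $\eta$. Up to that time, $y_3$ and $\Lambda_3$ are $O(\eta)$. Integrating $dy_3/d\Lambda_3=e^{-\Lambda_3}-y_3/f_3$ gives

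$$y_3\le V(\Lambda_3,c'\eta)+O(\eta^2)\qquad\text{for }\Lambda_3\in[0.1,10].$$

For small $\eta$, this is strictly below $V(\Lambda_3,\eta)$. Before this range, $y_3\le0.1$. At its end, $s_3+y_3<0.11$, whereas $V(1,\eta)>0.26$. Fix such an $\eta$. Continuity and the monotonicity of $s_3+y_3$ give

$$\limsup_{\varepsilon\to0}P(0)<\max_\xi V(\xi,\eta).$$

With $u=(0,1/\varepsilon,0)$, one has $y_2\to0$ locally uniformly as $\varepsilon\to0$. In the limit, $f_3=\Lambda_3+\eta$ and $y_3=V(\Lambda_3,\eta)$. Thus $P(\theta)>P(0)$ for small $\varepsilon$. $\square$

## VII. Conclusion and perspectives

In the age-structured SIRD model with positive contacts, immunization never increases deaths, but it can increase the peak. This is excluded under separable mixing. Over reciprocal models of arbitrary size with cross ratio at most $\kappa$, the worst ratio of the peaks is of order $1+\ln\kappa$. Without reciprocity, it lies between $\kappa^{1/21}$ and $\kappa$ along a sequence of values of $\kappa$ tending to infinity. Non-negativity of a control law is therefore not enough to guarantee a lower peak. Corollary 2 supplies a sufficient condition, although it is demanding when $\kappa$ is large.

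Several questions remain. The constant in Theorem 2 is large, so the bound $\kappa$ is the better one for moderate cross ratios. The exact order for a fixed number of classes is not determined, nor is the optimal exponent without reciprocity. The examples use extreme parameters, and the size of the effect for measured contact matrices deserves a numerical study.

## Appendix: Proof of Lemma 2

The proof follows an entropy along the product of a forward and a backward solution. This device comes from Schrödinger bridges, where a conserved energy is related to the entropic cost [11]. Entropy arguments for symmetric non-negative matrices also appear in [12]. Here the matrices $A(t)$ need not be self-adjoint for a common inner product, and the monotonicity of $S$ is used to deal with this.

Shift time so that $t_2=0$, and fix $\tau>0$. On $[0,\tau]$, define the positive vectors

$$X(t)=U(t,0)\xi,\qquad Y(t)=U(\tau,t)^T\zeta .$$

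They satisfy $\dot X=AX$ and $\dot Y=-A^TY$, so $Y^TX$ is constant and equal to $y=y(\tau)$. Let $\mathcal E=Y^TAX$. The matrix $A$ is locally Lipschitz in time, and $\dot{\mathcal E}=Y^T\dot AX\le0$ almost everywhere. Since $\mathcal E(\tau)=y'(\tau)$,

$$\tau y'(\tau)\le\int_0^\tau\mathcal E.\tag{18}$$

Set

$$h_k=\ln\frac{X_k}{\pi_kY_k},\qquad m_k=\sqrt{\pi_kX_kY_k},\qquad\sigma_k=\frac{S_k}{\pi_k}\in[0,1],\qquad u_{kj}=\frac{h_j-h_k}2,$$

and $\Phi=\sum_kX_kY_kh_k$. The numbers $c_{kj}=B_{kj}m_km_j$ are symmetric in $k,j$, and

$$F_{kj}:=Y_kS_kB_{kj}X_j=c_{kj}\sigma_ke^{u_{kj}} .$$

The self-adjoint matrix $[\pi]B-\Gamma$ has spectrum in $(-\infty,r]$. Testing it against $m$ gives $\sum_{k,j}c_{kj}\le\sum_k(r+\gamma_k)X_kY_k$. Therefore

$$\mathcal E=\sum_{k,j}F_{kj}-\sum_k\gamma_kX_kY_k\le ry+\sum_{k,j}c_{kj}(\sigma_ke^{u_{kj}}-1).$$

Moreover, $\frac d{dt}(X_kY_k)=\sum_j(F_{kj}-F_{jk})$ and $\sum_kX_kY_k\dot h_k=2\mathcal E$. Hence

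$$\dot\Phi=2\mathcal E-2\sum_{k,j}F_{kj}u_{kj}.$$

With $\psi(u)=(4-2u)e^u$, the last two displays give

$$\dot\Phi+2\mathcal E\le4ry+\frac12\sum_{k,j}c_{kj}\big(\sigma_k\psi(u_{kj})+\sigma_j\psi(-u_{kj})-8\big).$$

Each term of this sum is non-positive. Indeed, it is affine in $(\sigma_k,\sigma_j)\in[0,1]^2$, so only the corners need to be checked. There one uses $\psi\le2e<8$ and

$$\psi(u)+\psi(-u)=8\cosh u-4u\sinh u\le8,$$

which follows from the power series. Integrating,

$$2\int_0^\tau\mathcal E\le4r\tau y+\Phi(0)-\Phi(\tau).$$

Jensen's inequality, with the probability weights $X_kY_k/y$, gives

$$\Phi(0)\le y\ln\frac{\|\xi\|^2}{y},\qquad-\Phi(\tau)\le y\ln\frac{\|[\pi]\zeta\|^2}{y}.$$

By (18), $\tau y'/y\le r\tau+\chi$. Finally, $(\tau\chi)'=\chi+r\tau-\tau y'/y\ge0$. $\square$
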